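\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{bm}
\usepackage{enumerate}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SmMap}{F_{\mathrm{SM}}}
\newcommand{\NjwMap}{F_{\mathrm{NJW}}}

\title{Spectral Algorithm for Clustering under a Constant Eigenvalue Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Spectral algorithms find $k$ clusters in a graph from the bottom $k$ eigenvectors of its normalized Laplacian.
They are usually analyzed in terms of the ratio $\Upsilon$ of the eigenvalue $\lambda_{k+1}$ to the $k$-way conductance.
Mizutani (2019) gave a guarantee for each individual cluster in which both the required gap and the error grow linearly with $k$.
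Sinop (2016) obtained relative error $O(1/\sqrt{\Upsilon})$ under a constant gap.
We give a polynomial-time algorithm that recovers every cluster with relative error $O(1/\Upsilon)$
once $\Upsilon$ exceeds an absolute constant, whatever the number and the sizes of the clusters.
This order is optimal, and $k$-means on the standard embeddings does not attain it.
The proof rests on a structure theorem that makes no assumption on conductance:
if $\lambda_{k+1}/\lambda_k$ exceeds an absolute constant, then the bottom eigenspace is within
$O(\sqrt{\lambda_k/\lambda_{k+1}})$, in spectral norm, of the span of the indicators of $k$ disjoint sets.
Under the same assumption we find $k$ disjoint sets of conductance $O(\lambda_k/\sqrt{\lambda_{k+1}})$.
None of the constants depends on $k$.
\end{abstract}

\section{Introduction}

Graph clustering asks for groups of nodes that have many edges inside them and few edges between them.
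Spectral algorithms approach the task in two steps.
An embedding step uses $k$ eigenvectors of the normalized Laplacian to place the nodes in $\Real^k$,
most often by the map of Shi and Malik \cite{Shi00} or that of Ng et al.\ \cite{Ng02}.
A grouping step then turns the points into $k$ clusters, most often by $k$-means.

Peng et al.\ \cite{Pen17} analyzed this scheme on well-clustered graphs.
These are the graphs for which $\Upsilon = \lambda_{k+1}/\phi_k(G)$ is large,
where $\lambda_{k+1}$ is the $(k+1)$th smallest eigenvalue and $\phi_k(G)$ is the $k$-way conductance.
They showed that each output cluster is close to a cluster of an optimal partition if $\Upsilon = \Omega(k^3)$.
Kolev and Mehlhorn \cite{Kol16} sharpened the analysis,
and Mizutani \cite{Miz19} made both the required gap and the error linear in $k$.
Macgregor and Sun \cite{Mac22} removed $k$ from the gap assumption,
but their theorem needs clusters of almost equal volume and bounds only the total error.
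Tyler and Zanetti \cite{Tyl25} refined the underlying estimates using the Rayleigh quotients of the cluster indicators.
With a different grouping step, Sinop \cite{Sin16} recovered every cluster under a constant gap and without a balance condition,
at the price of a relative error $O(1/\sqrt{\Upsilon})$.
All of these analyses start from a good partition and deduce that the eigenvectors are close to it.

This paper makes three contributions.
First, we give a grouping step that recovers every cluster with relative error $O(1/\Upsilon)$ under a constant gap
(part (a) of Theorem \ref{Theo: Main}).
It removes the factor $k$ from the assumption and from the conclusion of Mizutani's theorem, and it squares Sinop's error bound.
We also show that this order is optimal and that it cannot be reached with $k$-means (Theorem \ref{Theo: Limits}).
Second, we prove a structure theorem that does not presuppose a good partition (Theorem \ref{Theo: Structure}).
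Its only assumption is that $\lambda_{k+1}/\lambda_k$ exceeds an absolute constant, which can be read off the spectrum.
Third, we find $k$ disjoint sets whose conductance is $O(\lambda_k/\sqrt{\lambda_{k+1}})$ under that assumption,
and is within a factor $1+O(1/\Upsilon)$ of the optimum on well-clustered graphs (parts (b) and (c) of Theorem \ref{Theo: Main}).

Section \ref{Sec: Preliminaries} fixes notation, and Section \ref{Sec: Overview} describes the algorithms and the gap assumptions.
Section \ref{Sec: Analysis} states the main theorem, compares it with earlier work, and derives it from two auxiliary theorems.
Section \ref{Sec: Structure} presents the structure theorem.
The remaining proofs are in Sections \ref{Sec: Auxiliary proofs} and \ref{Sec: Structure proof}.

\section{Preliminaries} \label{Sec: Preliminaries}

Let $G=(V,E)$ be an undirected, unweighted graph with $n$ nodes, none of them isolated.
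We write $d_v$ for the degree of $v$, $\mu(X)=\sum_{v\in X}d_v$ for the volume of $X\subseteq V$,
$\one_X$ for the indicator function of $X$, and $\triangle$ for symmetric difference.
Let $\bm{D}$ and $\bm{W}$ be the degree and adjacency matrices.
The normalized Laplacian $\bm{I}-\bm{D}^{-1/2}\bm{W}\bm{D}^{-1/2}$ has eigenvalues $0=\lambda_1\le\cdots\le\lambda_n\le2$
and orthonormal eigenvectors $\bm{f}_1,\ldots,\bm{f}_n$.
We fix $k$ with $2\le k<n$ and $\lambda_{k+1}>0$, and put $\bm{F}=[\bm{f}_1,\ldots,\bm{f}_k]$.
The symbol $\|\cdot\|_2$ stands for the Euclidean norm of a vector and the spectral norm of a matrix.

For functions $f,g:V\to\Real$ we use the inner product $\langle f,g\rangle=\sum_v d_vf(v)g(v)$ and its norm $\|\cdot\|$,
so that $\|\one_X\|^2=\mu(X)$.
The operator $M=\bm{I}-\bm{D}^{-1}\bm{W}$ is self-adjoint for this inner product.
Its eigenvalues are the $\lambda_i$, with orthonormal eigenfunctions $\bm{D}^{-1/2}\bm{f}_i$.
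Let $\UC$ be the span of the first $k$ of them, and let $P$ be the orthogonal projection onto $\UC$.

A {\it weighting} is a symmetric function $w:V\times V\to[0,\infty)$ with $\sum_v w(u,v)=d_u$ for every $u$.
We write $w(X,Y)=\sum_{u\in X,\,v\in Y}w(u,v)$ and
\[
 \En_w(f)=\sum_{\{u,v\}}w(u,v)\,(f(u)-f(v))^2,
 \qquad
 \partial_w(X)=w(X,V\setminus X)=\En_w(\one_X),
\]
where the sum is over unordered pairs.
The adjacency matrix is a weighting, for which we use the subscript $G$. Thus $\En_G(f)=\langle f,Mf\rangle$.
The {\it inner gap} of a nonempty set $T$ is
\[
 \sigma_w(T)=\min\Bigl\{\sum_{\{u,v\}\subseteq T}w(u,v)\,(f(u)-f(v))^2 \ :\ \|f\one_T\|=1,\ \langle f,\one_T\rangle=0\Bigr\},
\]
with $\sigma_w(T)=\infty$ if $|T|=1$. The following facts are standard.

\begin{lemm}\label{Lemm: Standard}
 Let $w$ be a weighting.
 \begin{enumerate}[{\normalfont (a)}]
  \item If $X_1,\ldots,X_k$ are disjoint and $\partial_w(X_i)\le\eta\,\mu(X_i)$ for all $i$,
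        then $\En_w(f)\le2\eta\|f\|^2$ for every $f=\sum_i a_i\one_{X_i}$.
  \item Every $f$ satisfies $\int_0^\infty\partial_w(\{f^2>t\})\,dt\le\sqrt{2\En_w(f)}\,\|f\|$.
  \item If $|T|\ge2$, one can find in polynomial time a nonempty $Y\subset T$ with $\mu(Y)\le\mu(T)/2$ and
        $w(Y,T\setminus Y)\le\sqrt{2\sigma_w(T)}\,\mu(Y)$.
 \end{enumerate}
\end{lemm}
\begin{proof}
 For (a), apply $(f(u)-f(v))^2\le2f(u)^2+2f(v)^2$ to the pairs that are not inside a single $X_i$.
 This gives $\En_w(f)\le2\sum_i a_i^2\,\partial_w(X_i)$.
 The integral in (b) equals $\sum_{\{u,v\}}w(u,v)|f(u)-f(v)|\,|f(u)+f(v)|$, and the Cauchy--Schwarz inequality gives the bound.
 Part (c) is Cheeger's inequality \cite{Chu97} for the weighted graph induced on $T$, with loops added to restore the degrees $d_v$.
 The set $Y$ is found by sweeping over a second eigenvector of that graph.
\end{proof}

When we speak of polynomial time, we count operations on real numbers
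and treat the eigendecomposition of a symmetric matrix as a polynomial-time primitive.
We will also use the fact that a function $X\mapsto\partial_w(X)+\sum_{v\in X}c_v$, with $c_v \in \Real$,
can be minimized over the subsets of a given set by one minimum $s$--$t$ cut computation,
which also yields an inclusion-minimal minimizer.

\section{Overview of Spectral Algorithms and Gap Assumptions} \label{Sec: Overview}

\subsection{Spectral Algorithms} \label{Subsec: Algorithms}

Let $\bm{p}_v\in\Real^k$ be the $v$th row of $\bm{F}$. The embedding maps of Shi and Malik and of Ng et al.\ are
\[
 \SmMap(v)=\bm{p}_v/\sqrt{d_v}
 \quad\mbox{and}\quad
 \NjwMap(v)=\bm{p}_v/\|\bm{p}_v\|_2 .
\]
The algorithm analyzed in \cite{Pen17,Kol16,Miz19,Mac22} gives the image of $v$ the weight $d_v$
and groups the images by a $k$-means algorithm with approximation ratio $\alpha\ge1$.

We keep the embedding step and replace the grouping step. Our algorithm is deterministic and runs as follows.
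\begin{enumerate}[1.]
 \item Compute $\lambda_k$, $\lambda_{k+1}$ and $\SmMap$.
       The embedding determines $P$, because $(Pf)(v)=\sum_u d_uf(u)\,\SmMap(u)^\top\SmMap(v)$.
 \item Extract disjoint nonempty sets $T_1,\ldots,T_k$, called {\it cores}, by the procedure of Section \ref{Sec: Structure proof}.
 \item Start from $A_i=T_i$ and go through the remaining nodes in order of nonincreasing degree.
       Add each node $v$ to a set $A_i$ that minimizes $(\mu(A_i\setminus T_i)+d_v)/\mu(T_i)$.
       Return the partition $\{A_1,\ldots,A_k\}$.
 \item Refine the cores by the minimum cut computations in the proof of part (b) of Theorem \ref{Theo: Postprocessing}.
       Return the resulting disjoint sets $B_1,\ldots,B_k$.
\end{enumerate}
Step 3 is meant for tasks in which every node must be assigned, and Step 4 for tasks in which nodes may be left out.

\subsection{Well-Clustered Graphs and the Eigenvalue Gap} \label{Subsec: Gaps}

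The conductance of a nonempty set $S$ is $\phi(S)=\partial_G(S)/\mu(S)$.
The {\it $k$-way conductance} $\phi_k(G)$ is the minimum of $\max_i\phi(S_i)$ over the partitions of $V$ into $k$ nonempty sets.
A partition attaining it is called {\it optimal}.
The same minimum over all families of $k$ disjoint nonempty sets is denoted by $\rho_k(G)$.
Following \cite{Kol16}, let $\bar\phi_k(G)$ be the least value of $\frac1k\sum_i\phi(S_i)$ over the optimal partitions.
We consider three gaps,
\[
 \Psi=\frac{\lambda_{k+1}}{\bar\phi_k(G)},\qquad
 \Upsilon=\frac{\lambda_{k+1}}{\phi_k(G)},\qquad
 \Gamma=\frac{\lambda_{k+1}}{\lambda_k}.
\]
A ratio with denominator zero is $\infty$, and $1/\infty=0$.
Part (a) of Lemma \ref{Lemm: Standard} and the Courant--Fischer theorem give $\lambda_k\le2\rho_k(G)\le2\phi_k(G)$.
Since also $\bar\phi_k(G)\le\phi_k(G)\le k\bar\phi_k(G)$, we have
\begin{equation}\label{Exp: Gaps}
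 \Psi/k\le\Upsilon\le\Psi
 \quad\mbox{and}\quad
 \Upsilon\le2\Gamma .
\end{equation}
Up to constants, therefore, $\Psi=\Omega(k)$ implies $\Upsilon=\Omega(1)$, which implies $\Gamma=\Omega(1)$.

A large $\Gamma$ does not force a large $\Upsilon$.
As an illustration, take $k=2$ and two cliques of size $\ell$ joined by a path of length $\ell$.
Here $\lambda_2$ has order $\ell^{-3}$, while $\lambda_3$ and $\phi_2(G)$ have order $\ell^{-2}$.
Thus $\Gamma$ grows with $\ell$ and $\Upsilon$ stays bounded.

\section{Analysis of the Algorithm} \label{Sec: Analysis}

Our main result is the following.

\begin{theo}\label{Theo: Main}
 Let $G$ satisfy $\Gamma\ge10^6$.
 The algorithm of Section \ref{Subsec: Algorithms} runs in polynomial time and returns a partition $\{A_1,\ldots,A_k\}$
 and disjoint nonempty sets $B_1,\ldots,B_k$ with the following properties.
 \begin{enumerate}[{\normalfont (a)}]
  \item Suppose that $\Upsilon\ge2\cdot10^6$, and let $\{S_1,\ldots,S_k\}$ be any optimal partition.
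        Then the sets $A_i$ can be numbered so that, for every $i$,
        \[
         \mu(A_i\triangle S_i)\le\frac{10^4}{\Upsilon}\,\mu(S_i)
         \quad\mbox{and}\quad
         \phi(A_i)\le\biggl(1+\frac{10^4}{\Upsilon}\biggr)\phi(S_i)+\frac{10^4}{\Upsilon}.
        \]
  \item With no further assumption, every $i$ satisfies
        \[
         \phi(B_i)\le210\,\frac{\lambda_k}{\sqrt{\lambda_{k+1}}}.
        \]
  \item Suppose that $\lambda_{k+1}\ge2\cdot10^6\rho_k(G)$, as is the case when $\Upsilon\ge2\cdot10^6$. Then every $i$ satisfies
        \[
         \phi(B_i)\le\biggl(1+5000\,\frac{\rho_k(G)}{\lambda_{k+1}}\biggr)\rho_k(G)
         \le\biggl(1+\frac{5000}{\Upsilon}\biggr)\phi_k(G).
        \]
 \end{enumerate}
\end{theo}

The hypotheses of (a) and (c) each imply $\Gamma\ge10^6$. We prove the theorem at the end of this section.

Table \ref{Tab: Comparison} compares part (a) with earlier guarantees.
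The partitions considered by Mizutani attain $\bar\phi_k(G)$ and are in particular optimal.
By (\ref{Exp: Gaps}), part (a) is therefore at least as strong as both parts of his theorem, up to absolute constants.
When the clusters have comparable conductances, so that $\Psi=\Theta(\Upsilon)$,
it gains a factor of order $k\alpha$ in the assumption and in the error.
Summing the first inequality over $i$ gives a bound of the form proved by Macgregor and Sun, without their balance condition.
Our numerical constants are much larger than those in \cite{Miz19,Mac22}, so these gains are asymptotic.

\begin{table}[h]
 \centering
 \caption{Recovery guarantees. Here $\beta$ is the ratio of the largest to the smallest cluster volume.
 The last three earlier results are Theorem 1 of \cite{Miz19}, Theorem 2 of \cite{Mac22} and Theorem 3.5 of \cite{Sin16}.
 Sinop measures sets by cardinality, which agrees with our setting on regular graphs.}
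 \label{Tab: Comparison}
 \smallskip
 \begin{tabular}{lll}
  \toprule
   & Assumption & $\mu(A_i\triangle S_i)/\mu(S_i)$ \\
  \midrule
  Peng et al.\ \cite{Pen17}       & $\Upsilon=\Omega(k^3)$       & $O(k^3\alpha/\Upsilon)$ \\
  Kolev and Mehlhorn \cite{Kol16} & $\Psi=\Omega(k^3)$           & $O(k^2\alpha/\Psi)$ \\
  Mizutani \cite{Miz19}, $\SmMap$  & $\Psi=\Omega(k\alpha)$      & $O(k\alpha/\Psi)$ \\
  Mizutani \cite{Miz19}, $\NjwMap$ & $\Psi=\Omega(k\alpha\beta)$ & $O(k\alpha\beta/\Psi)$ \\
  Macgregor and Sun \cite{Mac22}  & $\Upsilon=\Omega(\alpha)$, $\beta=O(1)$ & $O(\alpha/\Upsilon)$ on average over $i$ \\
  Sinop \cite{Sin16}              & $\Upsilon=\Omega(1)$         & $O(1/\sqrt{\Upsilon})$ \\
  \midrule
  Theorem \ref{Theo: Main}        & $\Upsilon=\Omega(1)$         & $O(1/\Upsilon)$ \\
  \bottomrule
 \end{tabular}
\end{table}

Part (b) is a higher-order Cheeger inequality.
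For arbitrary graphs, Lee et al.\ \cite{Lee14} proved $\rho_k(G)=O(k^2\sqrt{\lambda_k})$,
and a recent preprint of Li \cite{Li26} gives the sharp bound $O(\sqrt{\lambda_k\log k})$.
Kwok et al.\ \cite{Kwo13} bounded $\rho_k(G)$ by $\lambda_k/\sqrt{\lambda_{k+1}}$ times a polynomial in $k$.
Part (b) shows that a constant eigenvalue gap removes the dependence on $k$ entirely.
The closest result to part (c) is Theorem 1.2 of Sun et al.\ \cite{Sun26}.
It uses minimum cuts to turn a given $a$-approximate solution for $\rho_k(G)$ into a $(1+\varepsilon)$-approximate one
when $\rho_{k+1}(G)/\rho_k(G)=\Omega(a/\varepsilon)$.
Part (c) assumes a gap in terms of $\lambda_{k+1} \le 2\rho_{k+1}(G)$ instead, but it needs no initial solution and involves no factor $a$.

The next theorem explains why we replace the grouping step, and shows that the error in part (a) has the best possible order.

\begin{theo}\label{Theo: Limits}
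 For all integers $k\ge3$ and $q>4k$, there is a graph with $\Upsilon=\Psi=(q+2k-1)/(2k-2)$
 in which all parts of all optimal partitions have the same volume $\mu_0$, and for which the following hold.
 \begin{enumerate}[{\normalfont (a)}]
  \item Let $F=\SmMap$ or $F=\NjwMap$.
        Every partition that keeps nodes with the same image under $F$ together has a part $A$ such that
        $\mu(A\triangle S)\ge\frac{k}{2\Upsilon}\mu_0$ for every part $S$ of every optimal partition.
  \item For every partition $\{A_1,\ldots,A_k\}$ there is an optimal partition $\{S_1,\ldots,S_k\}$ such that
        $\max_i\mu(A_i\triangle S_i)\ge\frac{1}{2\Upsilon}\mu_0$ under every numbering.
 \end{enumerate}
\end{theo}

Part (a) applies whenever the points are assigned to their nearest centers with a fixed rule for ties, however the centers are chosen.
Hence the factor $k$ in Mizutani's error bound cannot be removed by a better analysis of $k$-means.

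Theorem \ref{Theo: Main} follows from two statements.
The first says that the cores are close to good sets. The second says that Steps 3 and 4 can exploit this without knowing those sets.

\begin{theo}\label{Theo: Cores}
 Let $\Gamma\ge10^6$. Step 2 runs in polynomial time, and its cores satisfy the following.
 \begin{enumerate}[{\normalfont (a)}]
  \item For each $i$ there is a set $Z_i$ with $\mu(Z_i\triangle T_i)\le0.009\,\mu(T_i)$ and
        $\partial_G(Z_i)\le208\,\lambda_k\lambda_{k+1}^{-1/2}\mu(T_i)$.
  \item Let $S_1,\ldots,S_k$ be disjoint nonempty sets with $\phi(S_i)\le\eta\lambda_{k+1}$ for all $i$, where $\eta\le1/(2\cdot10^6)$.
        Then the cores can be numbered so that $\mu(S_i\setminus T_i)$ and $\mu(T_i\setminus S_i)$
        are both at most $2210\,\eta\,\mu(S_i)$ for every $i$.
 \end{enumerate}
\end{theo}

\begin{theo}\label{Theo: Postprocessing}
 Let $T_1,\ldots,T_k$ be any disjoint nonempty sets. Steps 3 and 4 run in polynomial time and satisfy the following.
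 \begin{enumerate}[{\normalfont (a)}]
  \item If some partition $\{S_1,\ldots,S_k\}$ has $\mu(S_i\setminus T_i)\le b\,\mu(T_i)$ for all $i$,
        then $\mu(A_i\setminus T_i)\le2b\,\mu(T_i)$ for all $i$.
  \item The sets $B_1,\ldots,B_k$ are disjoint and nonempty. For any $Z_1,\ldots,Z_k$ with $\mu(Z_i\triangle T_i)<\mu(T_i)$,
        \[
         \max_i\phi(B_i)\le\max_i\frac{\partial_G(Z_i)}{\mu(T_i)-\mu(Z_i\triangle T_i)} .
        \]
 \end{enumerate}
\end{theo}

Theorems \ref{Theo: Limits}, \ref{Theo: Cores} and \ref{Theo: Postprocessing} are proved in Section \ref{Sec: Auxiliary proofs}.

\begin{proof}[Proof of Theorem \ref{Theo: Main}]
 \fbox{Part (a)} \
 Apply part (b) of Theorem \ref{Theo: Cores} with $\eta=1/\Upsilon$, and put $\delta=2210/\Upsilon<0.002$.
 Then $(1-\delta)\mu(S_i)\le\mu(T_i)\le(1+\delta)\mu(S_i)$,
 and part (a) of Theorem \ref{Theo: Postprocessing} applies with $b=\delta/(1-\delta)$.
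 Since $T_i\subseteq A_i$,
 \[
  \mu(A_i\triangle S_i)\le\mu(T_i\triangle S_i)+\mu(A_i\setminus T_i)
  \le\Bigl(2\delta+2\delta\,\frac{1+\delta}{1-\delta}\Bigr)\mu(S_i)\le r\,\mu(S_i),
 \]
 where $r=9000/\Upsilon\le0.0045$.
 Moving a node $v$ into or out of a set changes its boundary by at most $d_v$.
 Hence $\partial_G(A_i)\le\partial_G(S_i)+r\mu(S_i)$, while $\mu(A_i)\ge(1-r)\mu(S_i)$.
 Thus $\phi(A_i)\le(\phi(S_i)+r)/(1-r)$, and the claim follows from $r/(1-r)\le10^4/\Upsilon$.

 \fbox{Part (b)} \
 Insert the sets of part (a) of Theorem \ref{Theo: Cores} into part (b) of Theorem \ref{Theo: Postprocessing},
 and note that $208/0.991<210$.

 \fbox{Part (c)} \
 Let $S_1,\ldots,S_k$ attain $\rho_k(G)$, and apply part (b) of Theorem \ref{Theo: Cores} with $\eta=\rho_k(G)/\lambda_{k+1}$. Then
 \[
  \mu(T_i)-\mu(S_i\triangle T_i)=\mu(S_i)-2\mu(S_i\setminus T_i)\ge(1-4420\eta)\,\mu(S_i).
 \]
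 Part (b) of Theorem \ref{Theo: Postprocessing} with $Z_i=S_i$ gives
 $\phi(B_i)\le\rho_k(G)/(1-4420\eta)\le(1+5000\eta)\rho_k(G)$.
 The last inequality of (c) holds because $\rho_k(G)\le\phi_k(G)$.
\end{proof}

\section{Structure Theorem} \label{Sec: Structure}

\subsection{Statement}

For disjoint nonempty sets $T_1,\ldots,T_k$, let $\bar{\bm{G}}\in\Real^{n\times k}$ be the matrix of their normalized indicators.
Its $i$th column is $\bm{D}^{1/2}\one_{T_i}/\sqrt{\mu(T_i)}$.
The structure theorem of Peng et al.\ \cite{Pen17}, in the form given by Mizutani \cite{Miz19},
takes these sets to be a partition attaining $\bar\phi_k(G)$.
For $\Psi\ge k$, it provides an orthogonal matrix $\bm{U}$ with $\|\bm{F}\bm{U}-\bar{\bm{G}}\|_F^2\le4k/\Psi$.
In the following version, the sets are part of the conclusion.

\begin{theo}\label{Theo: Structure}
 Let $G$ satisfy $\Gamma\ge10^6$. One can find in polynomial time disjoint nonempty sets $T_1,\ldots,T_k$ such that
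 \begin{equation}\label{Exp: Core error}
  \|\one_{T_i}-P\one_{T_i}\|^2\le\frac{1000}{\Gamma}\,\mu(T_i)\quad\mbox{for every } i,
 \end{equation}
 and such that $\|\bm{F}\bm{U}-\bar{\bm{G}}\|_2^2\le4000/\Gamma$ for some $k\times k$ orthogonal matrix $\bm{U}$.
\end{theo}

These sets are the cores of Step 2. The proof is given in Section \ref{Sec: Structure proof}.

\subsection{Proof Strategy for Theorem \ref{Theo: Structure}}

We first pass to a weighting that has the same eigenfunctions as $G$,
but whose $k$th eigenvalue is at most $1/\Gamma$ and whose $(k+1)$th eigenvalue is $1/2$.
In this weighting, suppose that a set has conductance below a small constant.
Projecting its indicator onto $\UC$ and thresholding the result halves the boundary and barely moves the set.
This can be repeated until the conductance is $O(1/\Gamma)$.
If the resulting set has a sparse internal cut, we start again from the smaller side. Otherwise we accept it as a core.
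As long as there are fewer than $k$ cores, some function in $\UC$ has at least half of its mass outside them,
and it provides the next starting set.

The difficulty is to keep the cores disjoint without letting errors build up over $k$ rounds.
A new set may meet many earlier cores, and deleting them could give it a large boundary.
We prevent this by trimming each core with a minimum cut.
Deleting trimmed sets then raises the boundary of any set by only $O(1/\Gamma)$ per unit of deleted volume,
no matter how many of them there are.

Several ingredients come from earlier work.
Smoothing and thresholding an indicator, and extracting expanding pieces one at a time,
is the method by which Kun \cite{Kun16} decomposed sofic approximations of property (T) groups into expanders; see also \cite{Ale25}.
His theorem concerns sequences of bounded-degree graphs and controls the total boundary of the pieces.
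We need exactly $k$ pieces and a bound linear in $1/\Gamma$ for each of them.
Trimming by flows goes back to Lang and Rao \cite{Lan04},
and an inequality of the form (\ref{Exp: Trimmed}) below appears in Lemma 3.3 of Sun et al.\ \cite{Sun26}.
Splitting sets until they expand is also used by Oveis Gharan and Trevisan \cite{Gha14}, with losses polynomial in $k$.
Sinop \cite{Sin16} likewise improves clusters by thresholding vectors of the eigenspace.
The idea that a gap in the spectrum alone should produce metastable sets goes back at least to Davies \cite{Dav82}.

Thresholding is handled by the next lemma, which refines Lemma 8 of \cite{Kun16} for functions that are close to an indicator.

\begin{lemm}\label{Lemm: Rounding}
 Let $w$ be a weighting, $f:V\to\Real$ and $X\subseteq V$.
 For some $t\in[1/3,2/3]$, the set $Z=\{f>t\}$ satisfies
 \[
  \mu(Z\triangle X)\le9\|f-\one_X\|^2
  \quad\mbox{and}\quad
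  \partial_w(Z)\le\frac92\Bigl(\En_w(f)+\sqrt{2\En_w(f)}\,\|f-\one_X\|\Bigr).
 \]
\end{lemm}
\begin{proof}
 Let $e=|f-\one_X|$. For every $t\in[1/3,2/3]$ we have $e\ge1/3$ on $Z\triangle X$, which gives the first inequality.

 Now choose $t$ uniformly at random. A pair $\{u,v\}$ is separated by $Z$ with probability at most $3|f(u)-f(v)|$.
 If that probability is positive, some $s\in[1/3,2/3]$ lies between $f(u)$ and $f(v)$.
 Since $s$ is at distance at least $1/3$ from both $0$ and $1$, we have $e(u)+|f(u)-s|\ge1/3$, and likewise for $v$.
 Adding the two inequalities gives $|f(u)-f(v)|+e(u)+e(v)\ge2/3$.
 The expectation of $\partial_w(Z)$ is therefore at most
 \[
  \frac92\sum_{\{u,v\}}w(u,v)\,|f(u)-f(v)|\,\bigl(|f(u)-f(v)|+e(u)+e(v)\bigr).
 \]
 Apply the Cauchy--Schwarz inequality together with $\sum_{\{u,v\}}w(u,v)(e(u)+e(v))^2\le2\|e\|^2$.
\end{proof}

There are at most $n+1$ distinct sets $\{f>t\}$, so a suitable $Z$ can be found by trying them all.

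\section{Proofs of Theorems \ref{Theo: Limits}, \ref{Theo: Cores} and \ref{Theo: Postprocessing}} \label{Sec: Auxiliary proofs}

We begin by deducing Theorem \ref{Theo: Cores} from the structure theorem.
The passage from close subspaces to close sets in part (b) parallels Theorem 2.8 of \cite{Sin16}.

\begin{proof}[Proof of Theorem \ref{Theo: Cores}]
 \fbox{Part (a)} \
 Apply Lemma \ref{Lemm: Rounding} to the adjacency weighting with $X=T_i$ and $f=P\one_{T_i}$.
 We have $\En_G(f)\le\lambda_k\mu(T_i)$.
 By (\ref{Exp: Core error}), the resulting set $Z_i$ satisfies $\mu(Z_i\triangle T_i)\le9000\mu(T_i)/\Gamma\le0.009\mu(T_i)$ and
 \[
  \partial_G(Z_i)\le\frac92\Bigl(\lambda_k+\sqrt{2000\lambda_k/\Gamma}\Bigr)\mu(T_i)
  =\frac92\Bigl(\sqrt{\lambda_{k+1}}+\sqrt{2000}\Bigr)\frac{\lambda_k}{\sqrt{\lambda_{k+1}}}\,\mu(T_i).
 \]
 Since $\lambda_{k+1}\le2$, the numerical factor is less than $208$.

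 \fbox{Part (b)} \
 Let $Q$ be the orthogonal projection onto the span of $\one_{S_1},\ldots,\one_{S_k}$.
 For $g$ in this span, part (a) of Lemma \ref{Lemm: Standard} gives $\En_G(g)\le2\eta\lambda_{k+1}\|g\|^2$.
 Hence $1/\Gamma\le2\eta$ and $\|g-Pg\|^2\le\En_G(g)/\lambda_{k+1}\le2\eta\|g\|^2$.
 The projections $P$ and $Q$ have equal rank, so $(I-P)Q$ and $(I-Q)P$ have the same operator norm,
 namely the sine of the largest principal angle between the ranges.
 This norm is at most $\sqrt{2\eta}$. With (\ref{Exp: Core error}), we get
 \[
  \|(I-Q)\one_{T_i}\|\le\|(I-P)\one_{T_i}\|+\|(I-Q)P\one_{T_i}\|
  \le\bigl(\sqrt{2000}+\sqrt2\bigr)\sqrt{\eta\,\mu(T_i)}\le\sqrt{\Delta\,\mu(T_i)},
 \]
 where $\Delta=2200\eta\le0.0011$.
 Put $m_{ij}=\mu(T_i\cap S_j)$. Since $\|Q\one_{T_i}\|^2=\sum_j m_{ij}^2/\mu(S_j)$, it follows that
 \begin{equation}\label{Exp: Overlap}
  \sum_{j=1}^k\frac{m_{ij}}{\mu(T_i)}\cdot\frac{m_{ij}}{\mu(S_j)}\ge1-\Delta .
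 \end{equation}
 The first factors sum to at most one, so some $j$ has $m_{ij}\ge(1-\Delta)\mu(S_j)$.
 Two disjoint cores cannot both contain more than half of the volume of the same $S_j$.
 We may thus number the cores so that $\mu(S_i\setminus T_i)\le\Delta\mu(S_i)$ for all $i$.

 Then $m_{ij}\le\Delta\mu(S_j)$ for $j\ne i$.
 With $a=m_{ii}/\mu(T_i)$, inequality (\ref{Exp: Overlap}) yields $1-\Delta\le a+\Delta(1-a)$, that is, $1-a\le\Delta/(1-\Delta)$.
 Therefore
 \[
  \mu(T_i\setminus S_i)=\frac{1-a}{a}\,m_{ii}\le\frac{\Delta}{1-2\Delta}\,\mu(S_i)\le2210\,\eta\,\mu(S_i). \qedhere
 \]
\end{proof}

Step 3 is the largest-job-first rule for scheduling on machines of different speeds \cite{Gon77}.
Step 4 combines a cut improvement objective in the style of Andersen and Lang \cite{And08}
with the uncrossing argument used for multiway cuts, for example in \cite{Svi04}.

\begin{proof}[Proof of Theorem \ref{Theo: Postprocessing}]
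 \fbox{Part (a)} \
 Let $R=V\setminus\bigcup_iT_i$. Consider the moment at which $v\in R$ is placed, and let $J=\{i:d_v\le b\mu(T_i)\}$.
 If $u\in R\cap S_i$ and $d_u\ge d_v$, then $d_v\le\mu(S_i\setminus T_i)\le b\mu(T_i)$, so $i\in J$.
 Thus $v$ and all nodes placed before it lie in $\bigcup_{i\in J}(S_i\setminus T_i)$.
 In particular, $J$ is nonempty and the volume placed so far is at most $b\sum_{i\in J}\mu(T_i)$.
 Some $i\in J$ therefore has $\mu(A_i\setminus T_i)\le b\mu(T_i)$ at this moment,
 and for this $i$ the quantity minimized in Step 3 is at most $2b$.
 Hence no placement raises a ratio $\mu(A_j\setminus T_j)/\mu(T_j)$ above $2b$.

 \fbox{Part (b)} \
 Define
 \[
  \nu_i(B)=\mu(B\cap T_i)-\mu(B\setminus T_i)=\mu(T_i)-\mu(B\triangle T_i),
  \qquad
  \tau^*=\max_i\ \min_{B:\,\nu_i(B)>0}\frac{\partial_G(B)}{\nu_i(B)} .
 \]
 The function $\nu_i$ is additive over the nodes of $B$, and $0\le\tau^*\le1$.
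 It suffices to find disjoint nonempty sets of conductance at most $\tau^*$.

 For $\tau>0$, let $c_i(B)=\partial_G(B)-\tau\nu_i(B)$.
 All $k$ functions $c_i$ have a negative minimum exactly when $\tau>\tau^*$, and this can be tested with $k$ minimum cuts.
 Step 4 finds $\tau\in(\tau^*,\tau^*+\mu(V)^{-2}]$ by binary search and returns an inclusion-minimal minimizer $B_i$ of each $c_i$.
 Since $c_i(B_i)<0$, the set $B_i$ is nonempty and $\phi(B_i)\le\partial_G(B_i)/\nu_i(B_i)<\tau$.
 Both $\phi(B_i)$ and $\tau^*$ are fractions with denominator at most $\mu(V)$, so $\phi(B_i)\le\tau^*$.

 Let $i\ne j$ and $Y=B_i\cap B_j$. As $T_i$ and $T_j$ are disjoint, $\nu_i(Y)+\nu_j(Y)\le0$.
 Cut functions satisfy $\partial_G(B_i\setminus B_j)+\partial_G(B_j\setminus B_i)\le\partial_G(B_i)+\partial_G(B_j)$,
 as one checks edge by edge. Consequently,
 \[
  c_i(B_i\setminus Y)+c_j(B_j\setminus Y)\le c_i(B_i)+c_j(B_j).
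 \]
 So $B_i\setminus Y$ also minimizes $c_i$, and the minimality of $B_i$ gives $Y=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo: Limits}]
 Take $k$ disjoint cliques of size $q$ and $k$ further nodes, called hubs. Join every hub to every clique node.
 Clique nodes have degree $d=q+k-1$, and hubs have degree $kq$.
 The eigenfunctions of $M$ are as follows.
 \begin{itemize}
  \item Functions with one value on all clique nodes and one value on all hubs give the eigenvalues $0$ and $1+k/d$.
  \item Functions that are constant on each clique, vanish on the hubs and sum to zero give $k/d$, with multiplicity $k-1$.
  \item Functions that are supported on the hubs and sum to zero give $1$, with multiplicity $k-1$.
  \item Functions that vanish on the hubs and sum to zero on each clique give $1+1/d$, with multiplicity $k(q-1)$.
 \end{itemize}
 Hence $\lambda_{k+1}=1$, and every function in $\UC$ is constant on the hubs.

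 We claim that the optimal partitions are exactly those whose parts consist of one clique and one hub.
 Such a part has volume $\mu_0=q(d+k)$ and conductance $\phi_0=2(k-1)/(d+k)$.
 Consider any $k$-way partition whose parts all have conductance at most $\phi_0$.
 It cuts at most $\phi_0\mu(V)/2=kq(k-1)$ edges.
 A set containing at most half of every clique has conductance at least $q/(2d)>\phi_0$.
 So each part contains a strict majority of some clique, and this matches the parts with the cliques.
 Suppose that $x$ clique nodes lie outside the part matched with their clique.
 Then at least $xq/2$ clique edges and at least $kq(k-1)-xk$ hub edges are cut. Since $q>4k$, this forces $x=0$.
 Finally, a clique together with $t$ hubs has conductance $(k+t(k-2))/(d+tk)$,
 which is strictly increasing in $t$ because $(k-2)d>k^2$.
 Each part thus has at most one hub, and hence exactly one.
 This proves the claim and gives $\Upsilon=\Psi=1/\phi_0$.

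 \fbox{Part (a)} \
 All hubs have the same image under $\SmMap$, and hence under $\NjwMap$. Some part $A$ contains all of them.
 For every part $S$ of an optimal partition, $\mu(A\triangle S)\ge(k-1)kq=k\mu_0/(2\Upsilon)$.

 \fbox{Part (b)} \
 Let $\{S_i\}$ be optimal, and obtain $\{S_i'\}$ by exchanging the hubs of $S_1$ and $S_2$.
 Then $\mu(S_1\triangle S_j')\ge2kq$ for all $j$.
 By the triangle inequality, $\{A_i\}$ cannot be matched with both partitions with all errors less than $kq$.
 It remains to note that $kq\ge\mu_0/(2\Upsilon)$.
\end{proof}

\section{Proof of Theorem \ref{Theo: Structure}} \label{Sec: Structure proof}

Throughout this section we assume $\Gamma\ge10^6$ and put
\[
 \lambda=\lambda_{k+1},\qquad
 \epsilon=1/\Gamma\le10^{-6},\qquad
 \theta=500\epsilon\le1/2000,\qquad
 \sigma_0=2\cdot10^{-6}.
\]
Consider the resolvent
\[
 K=\lambda(\lambda I+M)^{-1}=\frac{\lambda}{1+\lambda}\sum_{s\ge0}(1+\lambda)^{-s}(\bm{D}^{-1}\bm{W})^s ,
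\]
which is a personalized PageRank matrix \cite{And06}.
The series shows that $K$ is entrywise nonnegative, that its rows sum to one, and that $\bm{D}K$ is symmetric.
Hence $h(u,v)=d_uK_{uv}$ is a weighting, and $\En_h(f)=\langle f,(I-K)f\rangle$.
The operator $I-K$ has the same eigenfunctions as $M$.
Its eigenvalues $\lambda_j/(\lambda+\lambda_j)$ lie in $[0,\epsilon]$ for $j\le k$ and are at least $1/2$ for $j>k$.
Thus every $f$ satisfies
\begin{equation}\label{Exp: Resolvent}
 \En_h(Pf)\le\epsilon\|f\|^2
 \quad\mbox{and}\quad
 \|f-Pf\|^2\le2\En_h(f).
\end{equation}
From now on we abbreviate $\partial_h$ and $\sigma_h$ to $\partial$ and $\sigma$,
and write $\psi(X)=\partial(X)/\mu(X)$ for nonempty $X$.
Our aim is to find $k$ disjoint sets with $\psi\le\theta$.

Call a nonempty set $T$ {\it trimmed} if
\begin{equation}\label{Exp: Trimmed}
 h(Y,V\setminus T)\le h(Y,T\setminus Y)+\theta\mu(Y)\quad\mbox{for every } Y\subseteq T .
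\end{equation}
Taking $Y=T$ shows that a trimmed set has $\psi(T)\le\theta$.
Call $R\subseteq V$ a {\it remainder} if $V\setminus R$ is a union of disjoint trimmed sets. In particular, $V$ is a remainder.

\begin{lemm}\label{Lemm: Trimming}
 The following statements hold.
 \begin{enumerate}[{\normalfont (a)}]
  \item Every nonempty $X$ with $\psi(X)\le\theta$ contains a trimmed set, which can be found by one minimum cut computation.
  \item If $R$ is a remainder, then $\partial(Z\cap R)\le\partial(Z)+\theta\mu(Z\setminus R)$ for every $Z\subseteq V$.
 \end{enumerate}
\end{lemm}
\begin{proof}
 For $Y\subseteq Z$ we have the identity
 \begin{equation}\label{Exp: Deletion}
  \partial(Z\setminus Y)-\partial(Z)=h(Y,Z\setminus Y)-h(Y,V\setminus Z).
 \end{equation}

 \fbox{Part (a)} \
 Let $T$ minimize $\partial(T)-\theta\mu(T)$ over the subsets of $X$.
 The value at $X$ is at most zero, which is the value at the empty set, so we may take $T$ nonempty.
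 For $Y\subseteq T$, optimality gives $\partial(T\setminus Y)-\partial(T)+\theta\mu(Y)\ge0$.
 By (\ref{Exp: Deletion}), this is (\ref{Exp: Trimmed}).

 \fbox{Part (b)} \
 Let $T$ be trimmed and $Y=Z\cap T$. Then $Z\setminus Y\subseteq V\setminus T$ and $T\setminus Y\subseteq V\setminus Z$.
 By (\ref{Exp: Deletion}) and (\ref{Exp: Trimmed}),
 \[
  \partial(Z\setminus T)-\partial(Z)\le h(Y,V\setminus T)-h(Y,T\setminus Y)\le\theta\mu(Z\cap T).
 \]
 Delete the trimmed sets that make up $V\setminus R$ one after another, and add up these inequalities.
\end{proof}

The next lemma lowers $\psi$ from a constant to $\theta$ without leaving the remainder.

\begin{lemm}\label{Lemm: Improvement}
 Let $R$ be a remainder, and let $X\subseteq R$ be nonempty with $\psi(X)\le1/200$.
 One can find in polynomial time a nonempty $X^*\subseteq R$ with $\psi(X^*)\le\theta$ and $\mu(X^*)\le\frac32\mu(X)$.
\end{lemm}
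\begin{proof}
 If $\psi(X)\le\theta$, take $X^*=X$. Otherwise let $f=P\one_X$. By (\ref{Exp: Resolvent}),
 \[
  \En_h(f)\le\epsilon\mu(X)\le\partial(X)/500
  \quad\mbox{and}\quad
  \|f-\one_X\|^2\le2\,\partial(X).
 \]
 Lemma \ref{Lemm: Rounding} gives a set $Z$ with $\mu(Z\triangle X)\le18\,\partial(X)$ and
 \[
  \partial(Z)\le\frac92\Bigl(\frac1{500}+\frac{2}{\sqrt{500}}\Bigr)\partial(X)\le0.42\,\partial(X).
 \]
 Put $X'=Z\cap R$. Since $X\subseteq R$, both $Z\setminus R$ and $X'\triangle X$ are contained in $Z\triangle X$.
 Part (b) of Lemma \ref{Lemm: Trimming} then yields
 \begin{equation}\label{Exp: One step}
  \partial(X')\le(0.42+18\theta)\,\partial(X)\le\tfrac12\,\partial(X)
  \quad\mbox{and}\quad
  \mu(X'\triangle X)\le18\,\partial(X)\le0.09\,\mu(X).
 \end{equation}
 In particular, $X'$ is a nonempty subset of $R$ with $\psi(X')<\psi(X)$. We replace $X$ by $X'$ and repeat until $\psi\le\theta$.

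 Whenever a step is taken, $X'\ne X$, so (\ref{Exp: One step}) implies $\partial(X)\ge1/18$.
 The boundary starts below $\mu(V)$ and is at least halved in each step, so there are $O(\log n)$ steps.
 Summing the geometric series in (\ref{Exp: One step}) shows that the volume grows in total by at most
 $36\,\partial(X)\le0.18\,\mu(X)$, where $X$ is the initial set.
\end{proof}

\begin{lemm}\label{Lemm: One core}
 Under the assumptions of Lemma \ref{Lemm: Improvement},
 one can find in polynomial time a trimmed set $T\subseteq R$ with $\sigma(T)\ge\sigma_0$.
\end{lemm}
\begin{proof}
 Lemma \ref{Lemm: Improvement} and part (a) of Lemma \ref{Lemm: Trimming} give a trimmed $T\subseteq R$ with $\mu(T)\le\frac32\mu(X)$.
 If $\sigma(T)\ge\sigma_0$, we are done.
 Otherwise, part (c) of Lemma \ref{Lemm: Standard} gives a nonempty $Y\subset T$ with $\mu(Y)\le\frac34\mu(X)$ and
 $h(Y,T\setminus Y)\le\sqrt{2\sigma_0}\,\mu(Y)=0.002\,\mu(Y)$.
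 By (\ref{Exp: Trimmed}),
 \[
  \partial(Y)=h(Y,T\setminus Y)+h(Y,V\setminus T)\le2h(Y,T\setminus Y)+\theta\mu(Y)\le0.0045\,\mu(Y).
 \]
 So $Y\subseteq R$ has $\psi(Y)\le1/200$, and we start again with $Y$ in place of $X$.
 Nonempty sets have volume at least one, so this happens $O(\log n)$ times.
\end{proof}

It remains to supply a starting set as long as fewer than $k$ cores have been found.

\begin{lemm}\label{Lemm: Seed}
 Let $0\le m<k$, and let $T_1,\ldots,T_m$ be disjoint trimmed sets with $\sigma(T_j)\ge\sigma_0$ for all $j$.
 Put $R=V\setminus\bigcup_jT_j$.
 One can find in polynomial time a nonempty $X\subseteq R$ with $\psi(X)\le1/200$.
\end{lemm}
\begin{proof}
 Since $\dim\UC=k>m$, solving a linear system gives $f\in\UC$ with $\|f\|=1$ and $\langle f,\one_{T_j}\rangle=0$ for all $j$.
 The definition of the inner gap, the disjointness of the $T_j$, and (\ref{Exp: Resolvent}) give
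 \[
  \sigma_0\sum_{j=1}^m\|f\one_{T_j}\|^2\le\En_h(f)\le\epsilon\le\sigma_0/2 .
 \]
 (If $T_j$ is a single node, then $f$ vanishes on it.)
 Hence $\|f\one_{V\setminus R}\|^2\le1/2\le\|f\one_R\|^2$.
 Let $Z_t=\{f^2>t\}$. By part (b) of Lemma \ref{Lemm: Trimming} and part (b) of Lemma \ref{Lemm: Standard},
 \[
  \int_0^\infty\partial(Z_t\cap R)\,dt\le\sqrt{2\epsilon}+\theta\,\|f\one_{V\setminus R}\|^2<\frac1{400},
  \quad\mbox{whereas}\quad
  \int_0^\infty\mu(Z_t\cap R)\,dt=\|f\one_R\|^2\ge\frac12 .
 \]
 Some $t$ therefore satisfies $\partial(Z_t\cap R)<\mu(Z_t\cap R)/200$.
 The set $X=Z_t\cap R$ is nonempty because the inequality is strict, and it is found by trying all level sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo: Structure}]
 For $m=0,\ldots,k-1$, apply Lemma \ref{Lemm: Seed} to the sets $T_1,\ldots,T_m$ found so far,
 and pass the resulting $X$ to Lemma \ref{Lemm: One core}.
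 This gives a trimmed set $T_{m+1}$ that is disjoint from the earlier ones and has $\sigma(T_{m+1})\ge\sigma_0$.
 After $k$ rounds we have disjoint nonempty sets with $\psi(T_i)\le\theta$.
 By (\ref{Exp: Resolvent}), $\|\one_{T_i}-P\one_{T_i}\|^2\le2\theta\mu(T_i)$, which is (\ref{Exp: Core error}).

 Let $g$ be in the span of the $\one_{T_i}$.
 Part (a) of Lemma \ref{Lemm: Standard} and (\ref{Exp: Resolvent}) give $\|g-Pg\|^2\le4\theta\|g\|^2$,
 so $\|Pg\|^2\ge(1-4\theta)\|g\|^2$.
 For $g=\bm{D}^{-1/2}\bar{\bm{G}}\bm{a}$ we have $\|g\|=\|\bm{a}\|_2$ and $\|Pg\|=\|\bm{F}^\top\bar{\bm{G}}\bm{a}\|_2$.
 Thus every singular value $s$ of $\bm{F}^\top\bar{\bm{G}}$ satisfies $1\ge s\ge s^2\ge1-4\theta$.
 As in \cite{Miz19}, take a singular value decomposition $\bm{F}^\top\bar{\bm{G}}=\bm{U}_1\bm{\Sigma}\bm{U}_2^\top$
 and put $\bm{U}=\bm{U}_1\bm{U}_2^\top$. Then
 \[
  (\bm{F}\bm{U}-\bar{\bm{G}})^\top(\bm{F}\bm{U}-\bar{\bm{G}})=2\,\bm{U}_2(\bm{I}-\bm{\Sigma})\bm{U}_2^\top ,
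 \]
 and so $\|\bm{F}\bm{U}-\bar{\bm{G}}\|_2^2\le8\theta=4000/\Gamma$.
\end{proof}

\section{Concluding Remarks}

We have shown that a sufficiently large constant ratio $\lambda_{k+1}/\lambda_k$ forces the bottom eigenspace
to be close to the span of $k$ disjoint indicators, and that the sets can be found in polynomial time.
On well-clustered graphs, this recovers every cluster with relative error $O(1/\Upsilon)$,
independently of the number and the sizes of the clusters.

Three questions remain.
The first is the least value of $\Gamma$ for which a structure theorem of this kind holds.
We have not tried to optimize the threshold $10^6$, and it is too large to explain the use of the eigenvalue gap in practice.
The second concerns running time. Our algorithm uses a dense weighting and $O(k\log n)$ minimum cuts,
and a version that runs in time nearly linear in $k|E|$ would be useful.
The third concerns conductance. The multiplicative bound in part (c) of Theorem \ref{Theo: Main} is for sets that need not cover $V$,
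while the bound for the partition in part (a) has an additive term.
We do not know how well $\phi_k(G)$ itself can be approximated under a constant gap.

\end{document}
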